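# Exact Coordination over Fully Noisy Channels with Strictly Causal Encoding

Claude

*Autonomous unpublished manuscript*

**Abstract.** A strictly causal encoder and a decoder share unlimited common randomness and a finite channel whose transition probabilities are all positive. We ask when the source, the signals and the actions can be made *exactly* i.i.d. in every time slot, with a random sublinear decoding delay. We prove that exactness adds an explicit single-letter term to the information constraint of strong coordination. We also give a scheme with bounded mean delay and no feedback. Apart from the case of equality, the two bounds match for a class of targets that includes all those in which the action depends on the channel input only through the output.

## I. Introduction

Devices that act together over a channel may need to control the joint statistics of their actions and of the signals they exchange. Two criteria are standard [1]. *Empirical coordination* constrains the joint type of these sequences. *Strong coordination* asks that their law be close to a product distribution in total variation.

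For a strictly causal encoder, Cuff and Schieler [2] showed that empirical coordination is governed by the constraint $I(W;U|X)\le I(X;Y)$. Here $U$ is the source, $X$ and $Y$ are the channel input and output, and $W$ is an auxiliary variable. Cervia, Luzzi, Le Treust and Bloch [3] showed that, with enough common randomness, the same constraint governs strong coordination. Their definition tolerates a small distance and leaves a small fraction of the slots uncoordinated. We study how far their result survives when both tolerances are removed.

Over a noiseless link, exact channel synthesis with variable-length codes and unlimited common randomness needs no more rate than approximate synthesis [5], [6]. Following Kumar, Li and El Gamal [7], Yu and Tan [8] found a gap between the two, but it requires limited common randomness. Exact simulation of one channel by another was studied in [9], [10], for fixed-length codes whose signals are not coordinated.

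We assume that the channel is *fully noisy*, meaning that all its transition probabilities are positive, and that common randomness is unlimited. We show that exactness then has a positive price for every target in which the action depends on the source given the signals. For instance, suppose the source and the action $V$ are to be independent of the signals, a case studied for non-causal encoders in [4]. The threshold on $I(X;Y)$ rises from $I(U;V)$ to

$$\mathbb E\left[\log\frac{\bar P_{V|U}(V|U)}{\min_u \bar P_{V|U}(V|u)}\right].\tag{1}$$

Above (1), all slots can be coordinated exactly with bounded mean delay. Below it, no sublinear delay suffices. For general targets we obtain inner and outer bounds, which need not match. We do not address the rate of common randomness.

Section II contains the notation and two sampling lemmas, and Section III states the results. The inner bound is proved in Section IV and the outer bound in Section V. The appendix gives a lower bound for the fixed-length codes of [3].

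## II. Preliminaries

Logarithms are in base 2, and $[a,b]$ is the set of integers from $a$ to $b$. We write $X^t=(X_1,\dots,X_t)$ and $X_S=(X_t)_{t\in S}$. A single-letter kernel evaluated at sequences stands for the product over their letters. The variational distance is $\mathbb V(P,Q)=\max_{\mathcal E}|P(\mathcal E)-Q(\mathcal E)|$.

The first lemma is a standard form of rejection sampling (compare [6]).

**Lemma 1.** *Let $P\ll Q$ be distributions on a finite set, let $\omega(1),\omega(2),\dots$ be i.i.d. with law $Q$, and let $\Lambda,L>0$. A randomized rule selects an index $M$ such that $\omega(M)$ has law $P$ and*

$$\mathbb P\{M>L\}\le P\{w:P(w)>\Lambda Q(w)\}+\Lambda/L .$$

*Proof.* Let $\mathcal T=\{w:P(w)\le\Lambda Q(w)\}$. With probability $P(\mathcal T)$, scan the list and accept an entry $w$ with probability $\mathbb 1\{w\in\mathcal T\}P(w)/(\Lambda Q(w))$. This samples $P(\cdot|\mathcal T)$, with an index of mean $\Lambda/P(\mathcal T)$. Otherwise sample $P(\cdot|\mathcal T^c)$ from the list by rejection. Markov's inequality gives the bound. ∎

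The second lemma samples exactly from an unknown row of a known matrix, using fallible tests. It is in the spirit of Bernoulli factories [11].

**Lemma 2.** *Let $K(\cdot|a)$, $a\in\mathcal A$, be distributions on a finite set, with all entries at least $\gamma$. For $l\geq 1$, let $a_l\in\mathcal A$ and $\alpha_l\in[0,1)$, with $\sum_l\alpha_l\le\gamma$. There are distributions $Q_1,Q_2,\dots$, depending only on these data, with the following property.*

*Let $a\in\mathcal A$. Consider independent tests, where test $l$ is positive with probability $\alpha_l$ if $a_l\ne a$, and with arbitrary probability if $a_l=a$. Suppose that almost surely some test is positive. Then a draw from $Q_l$, where $l$ is the first positive test, has law $K(\cdot|a)$.*

*Proof.* Set $K_1=K$ and

$$Q_l=K_l(\cdot|a_l),\qquad K_{l+1}(\cdot|a')=\frac{K_l(\cdot|a')-\alpha_lQ_l}{1-\alpha_l}.$$

By induction, the rows of $K_l$ sum to one and its entries are at least $\gamma-\sum_{l'<l}\alpha_{l'}\ge0$. If test $l$ is positive with probability $p_l$, then

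$$K_l(\cdot|a)=p_lQ_l+(1-p_l)K_{l+1}(\cdot|a).$$

For $a_l\ne a$ this is the definition of $K_{l+1}$. For $a_l=a$ the three distributions coincide. Iterate this identity and use $\prod_l(1-p_l)=0$. ∎

## III. System model and main result

The alphabets $\mathcal U,\mathcal X,\mathcal Y,\mathcal V$ are finite. The source $U_1,U_2,\dots$ is i.i.d. with law $\bar P_U$. The channel $\bar P_{Y|X}$ is memoryless and has no feedback. As in [3], a target has the form

$$\bar P=\bar P_U\bar P_X\bar P_{Y|X}T,\qquad T:=\bar P_{V|UXY}.$$

**Throughout, $\bar P_U$, $\bar P_X$ and $\bar P_{Y|X}$ have only positive entries.** The kernel $T$ may have zeros. A target is *non-trivial* if $I(U;V|XY)>0$.

The nodes share a random variable $C$, independent of the source. It is unrestricted, so we include all local randomness in it. The encoder sends $X_t=f_t(U^{t-1},C)$. The decoder releases $V_t$ at an almost surely finite time $\tau_t\ge t$, with $\tau_1\le\tau_2\le\cdots$. For every $N$ and $v$, the event $\{\tau_t\le N,\ V_t=v\}$ is determined by $(Y^N,C)$.

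**Definition 1.** A target is *exactly achievable* if some code makes $(U_t,X_t,Y_t,V_t)_{t\ge1}$ i.i.d. with law $\bar P$, and $\tau_t/t\to1$ in probability. The set of these targets is $\mathcal R_{\rm ex}$.

Let $W$ take values in the set of maps from $\mathcal Y$ to $\mathcal V$. Call $\bar P_{W|UX}$ *admissible* if $(U,X,Y,W(Y))$ has law $\bar P$ under $\bar P_U\bar P_X\bar P_{W|UX}\bar P_{Y|X}$. The admissible kernels form a non-empty compact set, over which we define

$$R^\star:=\min I(W;U|X).$$

This is also the minimum over the auxiliary variables of [2], [3]. Indeed, any kernel $\bar P_{V|WY}$ can be realized by drawing a random map from $W$, and this does not increase the information.

The *floor* of the target is $\min_uT(v|u,x,y)$, the quantity that appears in Doeblin's minorization (see [12]). Put

$$\mu_{\rm out}(v|y):=\sum_x\bar P_X(x)\min_uT(v|u,x,y),\qquad \mu_{\rm in}(v|y):=\min_{u,x}T(v|u,x,y).$$

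With expectations under $\bar P$ and the value $+\infty$ allowed, put

$$\Delta_{\rm out}:=\mathbb E\log\frac{\bar P_{V|Y}(V|Y)}{\mu_{\rm out}(V|Y)},\qquad \Delta_{\rm in}:=\mathbb E\log\frac{\bar P_{V|Y}(V|Y)}{\mu_{\rm in}(V|Y)} .$$

**Theorem 1.** *For a fully noisy channel and unlimited common randomness, $\mathcal R_{\rm in}\subseteq\mathcal R_{\rm ex}\subseteq\mathcal R_{\rm out}$, where*

$$\mathcal R_{\rm in}:=\{\bar P:\ R^\star+\Delta_{\rm in}<I(X;Y)\},\qquad \mathcal R_{\rm out}:=\{\bar P:\ R^\star+\Delta_{\rm out}\le I(X;Y)\}.$$

*Every target in $\mathcal R_{\rm in}$ has an exact code and a constant $n_0$ such that, for all integers $t\ge1$ and $d\ge0$,*

$$\mathbb P\{\tau_t>t+(d+2)n_0\}\le2^{-d}.\tag{2}$$

*If the floor does not depend on $x$, then $\Delta_{\rm in}=\Delta_{\rm out}$, and the bounds differ only in the case of equality.*

The last condition holds for every target with the Markov chain $V-(U,Y)-X$. If $T=\bar P_{V|U}$, then $R^\star=I(U;V)$: we always have $I(W;U|X)=I(W;U|XY)\ge I(V;U|XY)$, and here constant maps attain this bound. This gives the threshold (1).

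The next result shows why the decoder must be allowed a random delay.

**Theorem 2.** *For every non-trivial target on a fully noisy channel, there is a constant $\Gamma$ with the following property. Consider a strictly causal code of fixed length $N$, with a non-causal decoder and any common randomness. If $S\subseteq[1,N]$ omits $d$ slots and $N\ge\Gamma(d+1)$, then*

$$\mathbb V\big(P_{U_SX_SY_SV_S},\bar P^{\otimes|S|}\big)\ge2^{-\Gamma(d+1)}.$$

**Remark 1.** It is observed in [3, Remark 1] that some slots must be given up. By Theorem 2, no bounded number of them gives a vanishing distance, and zero distance costs a constant fraction. For non-trivial targets in $\mathcal R_{\rm in}$, exponential decay in $d$ is the right order: stop the code of Theorem 1 at time $N$, omit the last $d$ slots and use (2).

*Comparison with strong coordination.* With enough common randomness, the strong coordination region is given by $R^\star\le I(X;Y)$ [3, Theorem 1]. The log-sum inequality gives

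$$\Delta_{\rm in}\ge\Delta_{\rm out}\ge-\sum_y\bar P_Y(y)\log\sum_v\mu_{\rm out}(v|y)\ge0.$$

The last inequality is strict for every non-trivial target, so exactness always tightens the constraint for these targets.

For example, let $U$ be a uniform bit and $V=U\oplus E$, where $E$ is an independent Bernoulli($q$) bit and $0<q<1/2$. Then $\Delta_{\rm in}=\Delta_{\rm out}=\log\frac1{2q}$. With $h_2$ the binary entropy, the thresholds on $I(X;Y)$ are

$$1-h_2(q)\quad\text{(strong)},\qquad (1-q)\log\frac{1-q}{q}\quad\text{(exact)}.$$

Their difference is unbounded as $q\to0$, and their ratio is unbounded as $q\to1/2$. The same thresholds hold for $V=U\oplus X\oplus Y\oplus E$ with binary signals.

At $q=1/4$ the thresholds are about $0.189$ and $1.189$, so no fully noisy binary channel allows exact coordination. On a noiseless binary channel with uniform input, a one-time pad achieves it with delay one. The assumption on the channel therefore cannot be dropped.

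## IV. Achievability proof of Theorem 1

Undetected errors cannot be avoided on a fully noisy channel, so we make them part of the target distribution. A block-Markov code with an erasure option, in the spirit of [13], keeps their contribution far below $T$ for *every* realization of the source and signals. Rare *audit* frames cancel the remaining bias, which adapts the mixture decomposition used in [7], [8]. Erased frames and audit frames need an exact sample that depends on data the decoder never knows with certainty. We obtain it from Lemma 2 and a random tree code of the kind used in [14], [15].

Fix $\bar P\in\mathcal R_{\rm in}$ and an optimal $\bar P_{W|UX}$. Write $I_0=I(X;Y)$ and $\imath(\mathbf x;\mathbf y)=\log(\bar P_{Y|X}(\mathbf y|\mathbf x)/\bar P_Y(\mathbf y))$. Since $\bar P_X(\mathbf x)=2^{-\imath(\mathbf x;\mathbf y)}\bar P_{X|Y}(\mathbf x|\mathbf y)$, for every $\mathbf y$ and $s$,

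$$\bar P_X\{\mathbf x:\imath(\mathbf x;\mathbf y)\ge s\}\le2^{-s}.\tag{3}$$

As $\Delta_{\rm in}<\infty$, the support $\mathcal V_y$ of $T(\cdot|u,x,y)$ depends only on $y$. We keep only maps with $w(y)\in\mathcal V_y$ for all $y$, since the others have probability zero. Let $\rho$ be the least positive entry of $T$. Choose $\delta>0$, and then positive integers $r$ and $k$, such that

$$R^\star+\Delta_{\rm in}+5\delta\le I_0,\tag{4}$$

$$r(I_0-\delta)\ge R^\star+2\delta+\log(1/\rho)+1,\tag{5}$$

$$k\delta\ge(r+2)\log(|\mathcal U||\mathcal X|/\rho)+1.\tag{6}$$

The block length $m$ is chosen last and is large. Put $\Lambda=2^{m(R^\star+\delta)}$ and $L=2^{m(R^\star+2\delta)}$.

Time is divided into *frames* of $n_0=(k+r+2)m$ slots. A frame consists of $k$ data blocks, $r$ closing blocks and two tag blocks, in this order. Its last $r+2$ blocks form its *tail*.

*Segment $j$* consists of the tail of frame $j-1$ and the data blocks of frame $j$. Frame $j$ is responsible for the actions in segment $j$. For $j=1$ we use a fictitious tail with fixed symbols, and discard its actions.

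### A. Random coding scheme in one frame

Each frame has its own independent codebook and coins. Let $B\in\mathcal B:=(\mathcal U\times\mathcal X)^{(r+2)m}$ be the source and input symbols in the previous tail.

*1) Codebook.* A *path* is a tuple $(b,l_1,\dots,l_k)$, with $b\in\mathcal B$ and positive integers $l_i$. Its prefixes are *nodes*, and distinct nodes carry independent random words.

- For $i\in[1,k]$, the node $(b,l^{i-1})$ carries a word $\xi_i\sim\bar P_X^{\otimes m}$. It also carries words $\omega_i(1),\omega_i(2),\dots$, conditionally i.i.d. with law $\bar P_{W|X}(\cdot|\xi_i)$.
- The node $(b,l^k)$ carries $r$ independent words $\xi_{k+1},\dots,\xi_{k+r}\sim\bar P_X^{\otimes m}$.

The *description* of a path is $(b,\omega_1(l_1),\dots,\omega_k(l_k))$, the words being read along the path.

*2) Encoder.* In data block $i$, the encoder sends the word $X_{(i)}=\xi_i$ of the node $(B,M^{i-1})$. After observing $U_{(i)}$, it applies Lemma 1 to the list at this node. This selects $M_i$ so that $W_{(i)}=\omega_i(M_i)$ has law $\bar P_{W|UX}(\cdot|U_{(i)},X_{(i)})$. In the closing blocks it sends the words of $(B,M^k)$, the *true path*.

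Let $Z$ consist of $B$, the source in the data blocks, and the inputs in the data and closing blocks. Write $\mathbb P_z$ for the law of the codebook and coins given $Z=z$. The encoder reads only nodes on the true path, and each is unread until it is reached. Hence:

- **(P1)** The inputs in the data and closing blocks are i.i.d. $\bar P_X$, whatever $B$ and the source are.
- **(P2)** Under $\mathbb P_z$, the words $W_{(i)}$ are independent, with laws $\bar P_{W|UX}(\cdot|\mathbf u_{(i)},\mathbf x_{(i)})$.
- **(P3)** Under $\mathbb P_z$, given the true path and its description, the nodes off that path keep their original joint law.

*3) Plausible paths.* Let $\mathbf y$ be the output in the segment and in the closing blocks. A path is *plausible* if $l_i\le L$ for all $i$ and

$$\imath(\xi_i;\mathbf y_{(i)})\ge m(I_0-\delta),\qquad i\in[1,k+r],\tag{7}$$

$$\bar P_{V|Y}(\mathbf v_{(i)}|\mathbf y_{(i)})\le2^{m(\Delta_{\rm in}+\delta)}\mu_{\rm in}(\mathbf v_{(i)}|\mathbf y_{(i)}),\qquad i\in[1,k].\tag{8}$$

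Here $\mathbf v_{(i)}$ is obtained by applying $\omega_i(l_i)$ to $\mathbf y_{(i)}$ letter by letter.

A description $a=(b,\mathbf w_{(1)},\dots,\mathbf w_{(k)})$ defines a law $K^0(\cdot|a)$ for the actions of the segment. Under it, the actions in the tail are drawn from $T$, using $b$ and $\mathbf y$, and those in data block $i$ are $\mathbf w_{(i)}(\mathbf y_{(i)})$.

Let $T_z$ be the product of the kernels $T$ over the segment, given $(z,\mathbf y)$, and let $\mathcal V_{\mathbf y}$ be its support. We suppress the dependence on $\mathbf y$ in $K^0$ and $T_z$. By (P2),

$$\mathbb E_zK^0(\cdot|B,W_{(1)},\dots,W_{(k)})=T_z.\tag{9}$$

**Lemma 3.** *For all $z$, $\mathbf y$ and $\mathbf v$,*

$$\mathbb E_z\sum K^0(\mathbf v|a)\le(k+1)2^{-m}\,T_z(\mathbf v),$$

*where the sum runs over the plausible paths other than the true one, and $a$ is the description of the path.*

*Proof.* Both sides vanish outside $\mathcal V_{\mathbf y}$, so let $\mathbf v\in\mathcal V_{\mathbf y}$. Condition on the true path and its description, and use (P3).

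Take a node for data block $i$ off the true path, and fix an index $l_i$. The probability that its words satisfy (7) and (8) and produce $\mathbf v_{(i)}$ is zero unless $\mathbf v_{(i)}$ satisfies (8). In that case it equals

$$\begin{aligned}\sum_{\mathbf x':\,\imath(\mathbf x';\mathbf y_{(i)})\ge m(I_0-\delta)}\bar P_X(\mathbf x')\bar P_{V|XY}(\mathbf v_{(i)}|\mathbf x',\mathbf y_{(i)})&\le2^{-m(I_0-\delta)}\bar P_{V|Y}(\mathbf v_{(i)}|\mathbf y_{(i)})\\&\le\frac{2^{-m\delta}}{L}\,\mu_{\rm in}(\mathbf v_{(i)}|\mathbf y_{(i)}),\end{aligned}$$

where the last step uses (8) and (4). After summing over $l_i\le L$, such a block contributes at most $2^{-m\delta}$ times its factor in $T_z(\mathbf v)$.

Consider the paths that first differ from the true one at $l_i$. Their blocks contribute as follows.

- The tail contributes its factor in $T_z(\mathbf v)$. So do the data blocks before $i$, after averaging with (P2).
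- Block $i$ contributes at most $L$, which is at most $L\rho^{-m}$ times its factor.
- Each later data block contributes at most its factor.
- The closing blocks contribute at most $2^{-rm(I_0-\delta)}$, by (3).

By (5), these paths contribute at most $2^{-m}T_z(\mathbf v)$ in total.

For the paths with $b\ne B$, the tail contributes at most $|\mathcal B|\rho^{-(r+2)m}$ times its factor. The data blocks together contribute at most $2^{-km\delta}$ times theirs. By (6), the total is again at most $2^{-m}T_z(\mathbf v)$. Adding the $k+1$ classes proves the lemma. ∎

### B. Coordination in one segment

Using common randomness, each frame is independently declared an *audit* frame with probability $\eta:=2(k+2)2^{-m}<1$. Otherwise it is *ordinary*. The *record* $A$ of an ordinary frame is the description of its true path. The record of an audit frame is $Z$. Let $\mathcal A$ be the disjoint union of the two sets of possible records.

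If the frame is ordinary and exactly one path is plausible, the decoder sets its guess $\tilde A$ to the description of that path. It then draws the actions from $K^0(\cdot|\tilde A)$. In all other cases it sets $\tilde A=*\notin\mathcal A$, and the frame is *pending*.

Sections IV-C to IV-E show how to draw the actions of a pending frame exactly from $K(\cdot|A)$, for the following kernel $K$. For an ordinary record $a$, let

$$K(\cdot|a):=(1-\gamma_0)K^0(\cdot|a)+\gamma_0Q,\qquad\gamma_0:=2^{-m}\rho^{n_0},$$

where $Q$ is uniform on $\mathcal V_{\mathbf y}$. Let $\Phi_z$ be the law under $\mathbb P_z$ of the actions of an ordinary frame, when they are drawn from $K(\cdot|A)$ in the pending case. By (9), Lemma 3 and $\gamma_0Q\le2^{-m}T_z$,

$$\Phi_z\le T_z+(k+1)2^{-m}T_z+\gamma_0Q\le(1+\eta/2)T_z.$$

For an audit record $z$ we can therefore define the distribution

$$K(\cdot|z):=\frac{T_z-(1-\eta)\Phi_z}{\eta}\ \ge\ \frac{T_z}{2}.$$

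By construction, for all $z$ and $\mathbf y$,

$$(1-\eta)\Phi_z+\eta K(\cdot|z)=T_z.\tag{10}$$

The decoder can compute the whole matrix $K$ from $\mathbf y$. Every row is supported on $\mathcal V_{\mathbf y}$, where its entries are at least $\gamma:=2^{-m}(\rho/|\mathcal V|)^{n_0}$. Hence there is $c>0$, independent of $m$, with

$$|\mathcal A|\le2^{cm},\qquad\gamma\ge2^{-cm}.\tag{11}$$

The true path is plausible with probability tending to one as $m\to\infty$, by Lemma 1 and the law of large numbers. Summing Lemma 3 over $\mathbf v$ shows that another path is plausible with probability at most $(k+1)2^{-m}$. Since also $\eta\to0$, we have $\mathbb P\{\tilde A\ne A\}\to0$, uniformly in the past.

### C. Completing the pending frames

Let $A_j$, $\tilde A_j$ and $K_j$ be the record, guess and kernel of frame $j$. Put

$$p:=2^{-mI_0/2},\qquad\lambda:=\min\{1/2,\ I_0/(8c)\},\qquad g:=\lceil8(2c+1)/I_0\rceil .$$

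Note that $\lambda$ and $g$ do not depend on $m$.

A *random tag* is a word $\mathbf x\sim\bar P_X^{\otimes m}$ together with an independent uniform number $\zeta\in[0,1]$. It *matches* an output block $\mathbf y'$ if $\imath(\mathbf x;\mathbf y')\ge mI_0/2$ or $\zeta\le\psi(\mathbf y')$. By (3), we can choose $\psi$ so that a random tag matches each fixed $\mathbf y'$ with probability exactly $p$.

*1) Encoder.* The common randomness contains independent random tags $h_j(a^j)$ and $h'_j(a^j)$, for all $j$ and all $a^j\in\mathcal A^j$. In the two tag blocks of frame $j$, the encoder sends the words of the *true tags* $h_j(A^j)$ and $h'_j(A^j)$. It knows $A^j$ before these blocks begin, so it is strictly causal.

*2) Decoder.* A sequence $a^j$ is *charged* at $i\le j$ if $a_i\ne\tilde A_i$, or if $h_i(a^i)$ does not match the output of the first tag block of frame $i$. At the end of frame $j$, the decoder computes the sequence $\hat A^{(j)}\in\mathcal A^j$ with the fewest charges, breaking ties in a fixed order.

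If frame $j$ is pending, it then joins a queue. If the queue is now non-empty, frame $j$ is *spent* on its oldest member $i$, as follows. For each $a\in\mathcal A$, the decoder replaces entry $i$ of $\hat A^{(j)}$ by $a$ and evaluates $h'_j$ at the resulting sequence. The candidate $a$ *scores* if this tag matches the output of the second tag block of frame $j$.

The frames spent on $i$ form its *service*. They are grouped into successive *attempts* of $g2^s$ frames, $s=0,1,\dots$. At the end of an attempt, the decoder tests all candidates in a fixed order. A test is positive if the candidate scored in at least half of the frames of the attempt.

The decoder applies Lemma 2 to the matrix $K_i$ and this sequence of tests. To every test of attempt $s$ it assigns the parameter

$$\alpha^{(s)}:=\mathbb P\{\mathrm{Bin}(g2^s,p)\ge g2^s/2\}\le(2\sqrt p)^{g2^s}.$$

At the first positive test, it draws the actions of segment $i$ and removes $i$ from the queue. The condition of Lemma 2 on the parameters holds. Indeed, for $m\ge8/I_0$ we have $2\sqrt p\le2^{-mI_0/8}\le1/2$, so (11) gives

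$$|\mathcal A|\sum_s\alpha^{(s)}\le2^{cm+1-gmI_0/8}\le\gamma .$$

The actions of segment $j$ are released at the end of the first frame $j'\ge j$ that leaves the queue empty. This defines the times $\tau_t$.

### D. Decoding delay

Let $\mathcal F_j$ be generated by all the random variables of the first $j$ frames. Frame $j$ is *faulty* if $\tilde A_j\ne A_j$, or if one of its true tags fails to match its output. By Section IV-B and the law of large numbers, this has probability at most $\varepsilon_m$ given $\mathcal F_{j-1}$, where $\varepsilon_m\to0$.

An interval $[i,j]$ of $\ell$ frames is *bad* if at least one of the following holds:

- **(a)** It contains more than $\lambda\ell$ faulty frames.
- **(b)** Some $a^j$ with $a^{i-1}=A^{i-1}$ and $a_i\ne A_i$ has at most $\lambda\ell$ charges in $[i,j]$.

This event belongs to $\mathcal F_j$. Given $\mathcal F_{i-1}$, event (a) has probability at most $(2\varepsilon_m^\lambda)^\ell$.

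For (b), condition also on the records, guesses and channel outputs. These depend on the tags only through the true ones. A sequence as in (b) is specified by its charged positions in $[i,j]$ and its entries there, which leaves at most $2^\ell|\mathcal A|^{\lambda\ell}$ choices. Each choice requires at least $\ell/2$ independent tags, none of them true, to match. So (b) has probability at most $(2|\mathcal A|^\lambda\sqrt p)^\ell$. Altogether,

$$\mathbb P\{[i,j]\text{ is bad}\mid\mathcal F_{i-1}\}\le\theta^\ell,\qquad\theta:=2\varepsilon_m^\lambda+2^{1-mI_0/8}.\tag{12}$$

Put $\sigma=1/(g+4)$. We now fix $m\ge8/I_0$ so large that $\eta<1$ and $\theta^{\sigma/2}\le1/4$.

Call a frame *bad* if it is the right end of a bad interval, and *good* otherwise. A good frame $j$ is not faulty, by (a) applied to $[j,j]$. It also satisfies $\hat A^{(j)}=A^j$. Otherwise, let $i$ be the first position where these sequences differ. They have the same charges before $i$, so $\hat A^{(j)}$ has no more charges in $[i,j]$ than $A^j$. As $A^j$ is charged only at faulty frames, (a) or (b) would hold.

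**Lemma 4.** *A given interval of $D$ frames contains at least $\sigma D$ bad frames with probability at most $2^{-D}$.*

*Proof.* Take the rightmost bad frame of the interval and a bad interval ending there. Repeat to the left of that bad interval. This yields disjoint bad intervals that cover all the bad frames among the $D$.

Such a family is specified by assigning a length $\ell\ge0$ to each of the $D$ possible right ends. By (12), all intervals of a given disjoint family are bad with probability at most $\theta^{\sum\ell}$. Summing over families with $\sum\ell\ge\sigma D$ gives at most

$$\theta^{\sigma D/2}\Big(\sum_{\ell\ge0}\theta^{\ell/2}\Big)^D\le4^{-D}\,2^D.\qquad∎$$

In every good frame spent on $i$, the candidate $A_i$ scores. So if an attempt ends with no positive test, more than half of its frames are bad. The length of an attempt is $g$ plus the total length of the earlier attempts in the same service. Hence, at any time, the number of frames spent on $i$ is at most $g$ plus four times the number of bad frames among them.

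Suppose none of the frames $j,\dots,j+d$ leaves the queue empty. Let $j_0-1$ be the last earlier frame that does, with $j_0=1$ if there is none. All $D\ge d+1$ frames of $[j_0,j+d]$ are spent on pending frames of this interval, and pending frames are bad. So $D$ is at most $g+4$ times the number of bad frames in $[j_0,j+d]$. By Lemma 4, this event has probability at most $\sum_{D>d}2^{-D}=2^{-d}$.

A slot $t$ of segment $j$ satisfies $t>(j-2)n_0$, and (2) follows. In particular, every service ends almost surely.

### E. Coordination of all segments

Condition on the source, the signals, the codebooks, the audit decisions, the encoder's coins, all the tags $h_j(\cdot)$, and the true tags $h'_j(A^j)$. This fixes every $A_j$, $\tilde A_j$, $K_j$ and $\hat A^{(j)}$. The remaining values of the functions $h'_j$ are still independent random tags.

In a frame $j$ spent on $i$, distinct candidates use distinct arguments of $h'_j$. For a candidate $a\ne A_i$, the argument differs from $A^j$ whether or not $\hat A^{(j)}$ is correct. Such a candidate therefore scores with probability exactly $p$. Distinct attempts and distinct services use distinct frames.

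It follows that, given also the earlier services, the tests for frame $i$ are independent. A test of $a\ne A_i$ in attempt $s$ is positive with probability exactly $\alpha^{(s)}$. By Lemma 2, the actions of segment $i$ have law $K_i(\cdot|A_i)$. Under this conditioning, the segments are thus independent and follow the rule of Section IV-B.

Now keep only the conditioning on the source and the signals. Given the source and all earlier frames, the inputs of frame $j$ are i.i.d. $\bar P_X$, by (P1) and because its true tags have not been used before. Given also these inputs, its codebook and coins have law $\mathbb P_{Z_j}$, and its audit decision is independent of them. These conditional laws involve earlier frames only through the source and the inputs. The channel acts on the inputs alone.

Hence $(U_t,X_t,Y_t)_{t\ge1}$ is i.i.d. with the target marginal. Given this process, the codebooks, coins and audit decisions of different frames are independent, with the laws just described. Averaging over them and using (10), the segments are conditionally independent with laws $T_{Z_j}$. So $(U_t,X_t,Y_t,V_t)_{t\ge1}$ is i.i.d. with law $\bar P$. ∎

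## V. Outer bound of Theorem 1

We prove the bound for a larger class of codes, which may leave slots uncoordinated as in [3]. Take a strictly causal encoder of length $N$ and a set $S\subseteq[1,N]$, and put $n=|S|$ and $d=N-n$. The decoder outputs $G=G(Y^N,C)\in\mathcal V^S\cup\{*\}$, where $*$ means that it abstains. The code is *$\varepsilon$-dominated* if

$$\mathbb P\{(U_S,X_S,Y_S,G)\in\mathcal E\}\le\bar P^{\otimes n}(\mathcal E)+\varepsilon\tag{13}$$

for all $\mathcal E\subseteq(\mathcal U\times\mathcal X\times\mathcal Y\times\mathcal V)^S$.

**Proposition 1.** *Suppose there are $0$-dominated codes with $n\to\infty$, $d=o(n)$ and $\mathbb P\{G=*\}\to0$. Then $\bar P\in\mathcal R_{\rm out}$.*

An exact code gives such a sequence. Choose $d=o(n)$ with $\mathbb P\{\tau_n>n+d\}\to0$ and take $S=[1,n]$. Let $G=V^n$ if $\tau_n\le n+d$, and $G=*$ otherwise. It therefore suffices to prove the proposition.

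The idea is that the decoder must almost always abstain on an output sequence unrelated to $C$. It must then be able to recognize genuine outputs, which uses up part of the information carried by the channel.

### A. Bound on the decoder

Let $\kappa>0$ be the least entry of $\bar P_U$ and $\bar P_{Y|X}$. For a fixed $\mathbf y\in\mathcal Y^N$, define

$$\nu(\cdot|\mathbf y):=\mathbb P\{G(\mathbf y,C)=\cdot\},$$

where $C$ has its unconditional law.

**Lemma 5.** *For an $\varepsilon$-dominated code, every $\mathbf y\in\mathcal Y^N$ and every $\mathcal D\subseteq\mathcal V^S$,*

$$\kappa^d\,\nu(\mathcal D|\mathbf y)\le\sum_{\mathbf v\in\mathcal D}\mu_{\rm out}(\mathbf v|\mathbf y_S)+\varepsilon\kappa^{-2n}.$$

*Proof.* For $\mathbf x\in\mathcal X^S$ and $\mathbf v\in\mathcal D$, define $\mathbf u=\mathbf u(\mathbf x,\mathbf v)$ by letting $u_t$ be the first minimizer of $T(v_t|\cdot,x_t,y_t)$. Let $q(\mathbf x,\mathbf v)$ be the probability, over $(C,U_{S^c})$, that $G(\mathbf y,C)=\mathbf v$ and that the encoder produces $\mathbf x$ on $S$ when its source on $S$ is $\mathbf u$.

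Fix $\mathbf v$, $C$ and $U_{S^c}$. By strict causality, earlier source letters determine $x_t$, and $x_t$ determines $u_t$. So exactly one $\mathbf x$ satisfies the condition on the encoder, and

$$\sum_{\mathbf x}q(\mathbf x,\mathbf v)=\nu(\mathbf v|\mathbf y).\tag{14}$$

Whatever the inputs, the outputs outside $S$ equal $\mathbf y_{S^c}$ with probability at least $\kappa^d$. Thus

$$\mathbb P\{(U_S,X_S,Y_S,G)=(\mathbf u,\mathbf x,\mathbf y_S,\mathbf v)\}\ge\bar P_U(\mathbf u)\bar P_{Y|X}(\mathbf y_S|\mathbf x)\,\kappa^dq(\mathbf x,\mathbf v).$$

By (13), the left side is at most $\bar P(\mathbf u,\mathbf x,\mathbf y_S,\mathbf v)+e(\mathbf x,\mathbf v)$, for non-negative numbers $e(\mathbf x,\mathbf v)$ whose sum is at most $\varepsilon$. Dividing by $\bar P_U(\mathbf u)\bar P_{Y|X}(\mathbf y_S|\mathbf x)\ge\kappa^{2n}$ gives

$$\kappa^dq(\mathbf x,\mathbf v)\le\prod_{t\in S}\Big[\bar P_X(x_t)\min_uT(v_t|u,x_t,y_t)\Big]+\kappa^{-2n}e(\mathbf x,\mathbf v).$$

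Sum over $\mathbf x$ and $\mathbf v$, and use (14). ∎

Now take the codes of Proposition 1. Let $G_t$ be the letter of $G$ in slot $t$, with $G_t=*$ if $G=*$. By (13), for each $t\in S$ the law of $(U_t,X_t,Y_t,G_t)$ is within $\mathbb P\{G=*\}$ of $\bar P$ in variational distance. These laws therefore converge to $\bar P$ uniformly in $t$. We have

$$\begin{aligned}I(C;Y^N)&\overset{(a)}{\ge}\mathbb E\log\frac1{\nu(G|Y^N)}-H(G|Y^N)\\&\overset{(b)}{\ge}\sum_{t\in S}\left(\mathbb E\Big[\mathbb 1\{G\ne*\}\log\frac1{\mu_{\rm out}(G_t|Y_t)}\Big]-H(G_t|Y_t)\right)-d\log\frac1\kappa .\end{aligned}$$

Step $(a)$ is data processing for the divergence between $P_{CY^N}$ and $P_CP_{Y^N}$, under the map $(c,\mathbf y)\mapsto(\mathbf y,G(\mathbf y,c))$. Step $(b)$ uses Lemma 5 for single points, the bound $\nu(*|\mathbf y)\le1$, and $H(G|Y^N)\le\sum_{t\in S}H(G_t|Y_t)$.

The terms $\log(1/\mu_{\rm out})$ are non-negative. If $\Delta_{\rm out}=\infty$, the right side is infinite for large $n$, which contradicts $I(C;Y^N)\le N\log|\mathcal Y|$. So $\Delta_{\rm out}<\infty$, and the uniform convergence gives

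$$I(C;Y^N)\ge n\Delta_{\rm out}-o(n).\tag{15}$$

### B. Identification of the auxiliary random variable

For $t\in S$, let $W_t$ be the map that sends $y$ to the value $G_t$ would take if $Y_t$ were replaced by $y$. If that value is $*$, we use a fixed letter instead. Then $W_t$ is a function of $C$ and the outputs other than $Y_t$. Since the channel is memoryless and has no feedback, $Y_t-X_t-(U_t,W_t)$ is a Markov chain.

Let $J$ be uniform on $S$ and independent of everything else. Then

$$\begin{aligned}I(U^N;Y^N|C)&\overset{(a)}{=}\sum_{t=1}^NI(U_t;CU^{t-1}Y^N)\overset{(b)}{\ge}\sum_{t\in S}I(U_t;W_tX_t)\\&\overset{(c)}{\ge}nI(U_J;W_J|X_J).\end{aligned}$$

Here $(a)$ holds because $U_t$ is independent of $(C,U^{t-1})$. Step $(b)$ holds because $(W_t,X_t)$ is a function of $(C,U^{t-1},Y^N)$, and $(c)$ because $U_J$ is independent of $J$.

The law of $(U_J,X_J,W_J,Y_J)$ lives on a fixed finite set and factors as $P_{U_JX_JW_J}\bar P_{Y|X}$. The law of $(U_J,X_J,Y_J,W_J(Y_J))$ tends to $\bar P$. Every limit point thus defines an admissible kernel, and

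$$I(U^N;Y^N|C)\ge nR^\star-o(n).\tag{16}$$

### C. Information constraint

By the Markov chain $(C,U^N)-X^N-Y^N$ and the memoryless channel,

$$I(C;Y^N)+I(U^N;Y^N|C)\le\sum_{t=1}^NI(X_t;Y_t)\le nI(X;Y)+o(n).$$

Combining this with (15) and (16) gives $R^\star+\Delta_{\rm out}\le I(X;Y)$. This proves Proposition 1 and completes the proof of Theorem 1. ∎

## Appendix: Proof of Theorem 2

Since the target is non-trivial, some output letter $y_0$ has $\beta:=\sum_v\mu_{\rm out}(v|y_0)<1$. Let $\ell$ be the least positive integer with $\beta^\ell\le\kappa^d/2$. Then $\ell=O(d+1)$, so we can choose $\Gamma$ such that, for all $d\geq 0$,

$$\ell+d\le\Gamma(d+1),\qquad\kappa^{d+2\ell}/2\ge2^{-\Gamma(d+1)}.$$

Let $\varepsilon$ be the variational distance in the theorem. The last $\ell+d$ slots contain a set $S'\subseteq S$ of $\ell$ slots. Add the source letters and channel outputs that precede this window to $C$. The enlarged common randomness is independent of the source in the window.

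We obtain an $\varepsilon$-dominated code of length $\ell+d$, with coordinated set $S'$, whose decoder never abstains. Apply Lemma 5 with $\mathbf y=(y_0,\dots,y_0)$ and $\mathcal D=\mathcal V^{S'}$. It gives

$$\kappa^d\le\beta^\ell+\varepsilon\kappa^{-2\ell},$$

and hence $\varepsilon\ge\kappa^{d+2\ell}/2\ge2^{-\Gamma(d+1)}$. ∎
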